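# Limits of spectral detection of controlling nodes in locally unate Boolean networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms detect a controlling node of a Boolean network through a non-zero Fourier coefficient that contains it. Their running time is governed by the smallest size of such a coefficient, called the order of the node. Schober, Kracht, Heckel and Bossert bounded the order by 1 for unate functions, and by $\lceil 2k/3\rceil$ for functions of $k$ variables whose restrictions are all unbalanced or of low average sensitivity. We show that the exact bound for the second class is $\lceil k/2\rceil$. The two classes turn out to be the cases $p=k$ and $p=2$ of one hierarchy, formed by the functions that are unate on every subcube of dimension $p$. Our main result concerns variables of influence at least $2^{-d}$ in this hierarchy, where $2\le p\le k$ and $1\le d\le k$. Their largest possible order is $\Theta(k\min\{1,d^2/p^2\})$ if $p$ is at most a small constant times $\sqrt{kd}$, and it is 1 if $p\ge\sqrt{3kd}$. Without a condition on the influence, the largest order drops from linear in $k$ to at most 2 as $p/k$ passes $1/2$. Lower bounds for statistical query algorithms are also given.

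## 1 Introduction

A basic step in reconstructing a regulatory network is to find, for each node, the nodes that control it. In a Boolean model with $n$ nodes and at most $k$ inputs per function, the early algorithms of Liang et al. [1] and Akutsu et al. [2] examine about $n^k$ candidate sets. Fourier methods from learning theory [3,4] do better on $\tau$-*low* functions, in which every essential variable appears in a non-zero coefficient of size at most $\tau$. Only about $n^\tau$ coefficients then have to be estimated.

Schober et al. [5] applied these methods to two biologically motivated classes. Unate functions are 1-low. Functions whose restrictions are all unbalanced or of low average sensitivity were shown to be $\lceil 2k/3\rceil$-low. The factor $2/3$ is inherited from the bound on the correlation immunity of unbalanced functions [3], for which it is known to be optimal [6]. This paper asks how far the results for the two classes can be improved, either by lowering the exponent or by weakening the assumption of unateness.

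The two questions are related. Call a function $p$-*locally unate* if it is unate on every subcube of dimension $p$. This hierarchy was introduced by Couceiro et al. [7], who studied its lattice-theoretic properties. It is shown below that the two classes of [5] are exactly the cases $p=k$ and $p=2$. For $p=2$, the optimal exponent is $\lceil k/2\rceil$. It remains $(1/2-o(1))k$ for all $2\le p=o(k)$, and it remains linear in $k$ for $p\le\gamma k$ with any fixed $\gamma<1/2$. For $p\ge k/2$, it is at most 2.

For large $p$, the examples behind these statements have variables of very small influence. The main result therefore takes the influence into account. For $2\le p\le k$ and $1\le d\le k$, the coefficient size needed in the worst case to see all variables of influence at least $2^{-d}$ is

$$
\Theta\!\left(k\min\left\{1,\frac{d^2}{p^2}\right\}\right)\quad\text{if } p^2\le\kappa kd,
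\qquad\text{and}\qquad 1\quad\text{if } p^2\ge 3kd .
$$

Here $\kappa>0$ and the implied constants are absolute. To our knowledge, the lowness of the classes with $2<p<k$ has not been studied before.

Hiding a variable requires two distant subsets of the cube that have the same low-order moments. This is a form of bounded indistinguishability, studied by Bogdanov et al. [8]. Relatedly, Ivanisvili et al. [9] used signed hat functions on a packing to obtain real-valued functions of low sensitivity that low-degree polynomials cannot approximate. Such hat functions are used here as well. The additional difficulty is that the two sets must have a prescribed density, and must arise as the derivative of a Boolean function that is locally unate in *every* variable.

The paper is organized as follows. Section 2 states the problem and relates the classes of functions. Sections 3.1 and 3.2 give the bounds without a condition on the influence. The main theorem is proved in Sections 3.3 to 3.5, and consequences for algorithms are drawn in Section 3.6.

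## 2 Regulatory functions and detection

### 2.1 The detection problem

The model is that of [5]. The next state of a node is a function $f:\{-1,+1\}^k\to\{-1,+1\}$ of the states of $k$ unknown nodes out of $n$. A sample $(\mathbf X',Y')$ is produced by drawing a uniform network state, evaluating $f$, and flipping each observed bit independently with probability $\epsilon<1/2$. The task is to find the nodes that correspond to *essential* variables of $f$, that is, to variables on which $f$ depends. Probabilities and inner products on a cube refer to the uniform distribution.

### 2.2 The order of a variable

Write $\chi_U(\mathbf x)=\prod_{i\in U}x_i$ and $\hat f(U)=\mathbb E[f\chi_U]$. The function $f$ is *balanced* if $\hat f(\emptyset)=0$. The derivative

$$D_if=\tfrac12\left(f|_{x_i=+1}-f|_{x_i=-1}\right)$$

is a function of the other $k-1$ variables with values in $\{-1,0,+1\}$, and

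$$\widehat{D_if}(S)=\hat f(S\cup\{i\}). \tag{1}$$

The *influence* of variable $i$ is $\mathrm I_i(f)=\mathbb E|D_if|$. The *average sensitivity* is

$$\mathrm{as}(f)=\sum_i\mathrm I_i(f)=\sum_U|U|\hat f(U)^2. \tag{2}$$

**Definition 1.** *The order of an essential variable $i$ is*
$$\tau_i(f)=\min\{|U|: i\in U,\ \hat f(U)\ne0\}.$$
*The function is $\tau$-low if all its essential variables have order at most $\tau$.*

The algorithm $\tau$-NOISY-FOURIER [4,5] estimates all coefficients of size at most $\tau$ and compares them with a threshold. With threshold $2^{-k}$ and enough samples, it returns with high probability exactly the variables of order at most $\tau$.

### 2.3 Classes of regulatory functions

A function is *unate* if no derivative $D_if$ takes both signs. A *restriction* is obtained by fixing some variables, possibly none.

**Definition 2** ([7], under the name $p$-locally monotone). *Let $1\le p\le k$. A function is $p$-locally unate if every restriction with at most $p$ free variables is unate.*

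Let $A_i=\{D_if=+1\}$ and $B_i=\{D_if=-1\}$. Two points at Hamming distance $j$, together with direction $i$, span a subcube of dimension $j+1$. Hence, as in [7, Theorem 8], $f$ is $p$-locally unate if and only if

$$\mathrm{dist}(\mathbf a,\mathbf b)\ge p\quad\text{for all } i,\ \mathbf a\in A_i,\ \mathbf b\in B_i. \tag{3}$$

In biological terms, a regulator may activate in one context and repress in another, but the two contexts must differ in at least $p$ inputs.

The bound $\lceil 2k/3\rceil$ in [5, Proposition 2] is proved under the following condition.

> **(S)** Every restriction with $k'\ge2$ free variables is unbalanced or has average sensitivity at most $\frac23k'$.

**Proposition 1.** *A function satisfies (S) if and only if it is 2-locally unate.*

*Proof.* The only non-unate functions of two variables are the parities $\pm x_1x_2$. They are balanced and have average sensitivity $2>4/3$, so (S) excludes them.

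Conversely, call an edge of the cube sensitive if $f$ differs at its ends. A two-dimensional face has an even number of sensitive edges, and it has four only if $f$ is a parity on it. Thus, if $f$ is 2-locally unate, at most half of the edges of each such face are sensitive. Averaging over the faces of a subcube of dimension $k'\ge2$ shows that the restriction to it has average sensitivity at most $k'/2$. □

The connection with low sensitivity extends to the whole hierarchy. The second-moment computation in the next proof follows an argument for polynomial threshold functions [10], with the sign of the derivative replaced by a Lipschitz function.

**Proposition 2.** *Every $p$-locally unate function of $k$ variables satisfies*
$$\mathrm{as}(f)\le\sqrt{k+k(k-1)/p^2},$$
*and some such function has $\mathrm{as}(f)\ge k/p$.*

*Proof.* Let $\sigma_i=\max\{-1,\,1-2\,\mathrm{dist}(\cdot,A_i)/p\}$, with $\sigma_i=-1$ if $A_i$ is empty. This function does not depend on $x_i$, and $|D_j\sigma_i|\le1/p$. By (3), $\sigma_iD_if=|D_if|$. Therefore

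$$\mathrm{as}(f)^2=\Big(\mathbb E\Big[f\sum_ix_i\sigma_i\Big]\Big)^2\le\sum_{i,j}\mathbb E[x_ix_j\sigma_i\sigma_j].$$

A diagonal term is at most 1. For $i\neq j$, averaging over $x_i$ and $x_j$ turns the term into $\mathbb E[D_j\sigma_i\,D_i\sigma_j]\le1/p^2$.

For the example, let $w(\mathbf x)$ count the entries $+1$, and consider $(-1)^{\lfloor(w(\mathbf x)+j)/p\rfloor}$ for $j=0,\dots,p-1$. On a subcube of dimension $p$, the exponent is monotone and takes two consecutive values, so these functions are $p$-locally unate. Every edge is sensitive for exactly one $j$. Hence their average sensitivities sum to $k$. □

## 3 Spectral properties of locally unate functions

### 3.1 The exact bound under condition (S)

Let $M$ be the adjacency operator of the cube $\{-1,+1\}^N$, so that $(Mg)(\mathbf x)$ is the sum of $g$ over the neighbors of $\mathbf x$. It satisfies $M\chi_S=(N-2|S|)\chi_S$.

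**Theorem 1.** *Every 2-locally unate function of $k$ variables is $\lceil k/2\rceil$-low. For every $k\ge3$, there is a balanced 2-locally unate function with $k$ essential variables, all of order at least $\lfloor k/2\rfloor$ and at least one of order $\lceil k/2\rceil$.*

*Proof.* Let $i$ be essential, $g=D_if$ and $N=k-1$. By (3), neighboring values of $g$ never have opposite signs. Thus

$$0\le\langle g,Mg\rangle=\sum_S(N-2|S|)\,\hat g(S)^2 .$$

Since $g\neq0$, some $S$ with $|S|\le N/2$ has $\hat g(S)\ne0$. By (1), $\tau_i(f)\le\lfloor N/2\rfloor+1=\lceil k/2\rceil$.

The example uses quasilinear pairs of variables in the sense of Tarannikov [11]. Identify the cube with $\mathbb F_2^k$ and put $T=\lfloor k/2\rfloor$. Take variables $u_a,v_a$ for $a\le T$, and let $y_a=u_a+v_a$. If $k$ is odd, let $y_{T+1}$ be the remaining variable. Define $f=(-1)^F$ by

$$F=\sum_{a\le T}u_a+\sum_{a<b}y_ay_b .$$

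For $k\ge3$, every variable occurs in this polynomial and is therefore essential.

If only $u_a,v_a$ are free, $F$ equals $u_a$ or $v_a$ up to a constant. If any other two variables are free, $F$ contains their product. In neither case is the restriction a parity of both variables, so $f$ is 2-locally unate.

Flipping $u_a$ and $v_a$ together negates $f$. Hence $\hat f(U)\ne0$ requires that $U$ contain exactly one variable from each pair. It follows that $f$ is balanced and all orders are at least $T$. For even $k$, they equal $T$. For odd $k$, the variable $y_{T+1}$ has order $T+1$. □

### 3.2 The threshold at $p=k/2$

The following standard Gilbert–Varshamov argument is needed twice. Let $V_N(a)=\sum_{j\le a}\binom Nj$. Recall that $V_N(\gamma N)\le2^{H(\gamma)N}$ for $\gamma\le1/2$, where $H$ is the binary entropy function.

**Lemma 1.** *Let $a,b\ge1$ and $V_N(a)V_N(b)\le2^{N-3}$. There is a multiplicative subgroup $C\subseteq\{-1,+1\}^N$ whose distinct elements have distance greater than $a$, and for which*
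$$\sum_{\mathbf c\in C}\chi_U(\mathbf c)=0\quad\text{whenever }1\le|U|\le b.$$
*In particular, $C$ realizes every sign pattern on any set of at most $b$ coordinates.*

*Proof.* Choose $R$ with $2V_N(a)\le2^R<4V_N(a)$, and draw a uniform $R\times N$ matrix over $\mathbb F_2$. The probability that its kernel contains a non-zero vector of weight at most $a$ is less than $V_N(a)2^{-R}\le1/2$. The probability that its row space contains a non-zero vector of weight at most $b$ is less than $2^RV_N(b)2^{-N}\le1/2$.

Take a matrix for which neither happens, and let $C$ be its kernel in $\pm1$ notation. A character sums to zero over $C$ unless its index lies in the row space. The last assertion follows by Fourier inversion. □

**Theorem 2.**

*(a) If $p\ge k/2$, every $p$-locally unate function of $k$ variables is 2-low.*

*(b) If $p,t\ge1$ and $V_k(p)V_k(t)\le2^{k-3}$, there is a $p$-locally unate function with $k$ essential variables, all of order greater than $t$.*

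*Proof.* (a) Suppose that $\tau_i(f)\ge3$. By (1), the sets $A_i$ and $B_i$ have the same non-zero size and the same centroid $\mathbf z$. For independent uniform $\mathbf a\in A_i$ and $\mathbf b\in B_i$, this gives $\mathbb E[\mathbf a\cdot\mathbf b]=\mathbf z\cdot\mathbf z\ge0$. But (3) implies $\mathbf a\cdot\mathbf b\le k-1-2p<0$, a contradiction.

(b) Take $C$ from Lemma 1 with $(N,a,b)=(k,p,t)$. Let $f=+1$ on $C$ and $f=-1$ elsewhere. A subcube of dimension at most $p$ contains at most one point of $C$, so the restriction to it is constant or a conjunction of literals. Every variable is essential, since no two points of $C$ are adjacent. Finally, $\hat f(U)=2^{1-k}\sum_{\mathbf c\in C}\chi_U(\mathbf c)$ for $U\ne\emptyset$. □

Fix $\gamma,\theta\in(0,1/2)$ with $H(\gamma)+H(\theta)<1$. For large $k$, part (b) applies to $p\le\gamma k$ and $t=\lfloor\theta k\rfloor$. Thus the order can be linear in $k$ for every fixed $\gamma<1/2$. For $2\le p=o(k)$, the largest order is $(1/2-o(1))k$, the upper bound being Theorem 1.

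### 3.3 Variables of given influence

Let $\Lambda(k,p,d)$ be the largest order of a variable of influence at least $2^{-d}$ in a $p$-locally unate function of $k$ variables, not all of which need be essential.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following holds for all integers $2\le p\le k$ and $1\le d\le k$.*

*(a) If $p^2\le\kappa kd$, then*
$$\kappa\, k\min\{1,d^2/p^2\}\le\Lambda(k,p,d)\le6k\min\{1,d^2/p^2\}.$$

*(b) If $p^2\ge3kd$, then $\Lambda(k,p,d)=1$.*

The upper bounds are proved first. The use of Chebyshev polynomials to relate distances and eigenvalues is classical, see [12]. Here it is combined with the observation that $D_if$ and $|D_if|$ have the same spectral moments up to degree $p-1$.

**Proposition 3.** *Let $f$ be a $p$-locally unate function of $k$ variables, with $p\ge2$, and let $\mu=\mathrm I_i(f)>0$. Then*

$$\tau_i(f)\le1+\frac{k\ln^2(4/\mu)}{p^2}. \tag{4}$$

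*Moreover, $\tau_i(f)=1$ if $p^2\ge2k\ln(2/\mu)$.*

*Proof.* Put $g=D_if$, $N=k-1$ and $t=\tau_i(f)-1$. There is nothing to prove if $t=0$, so assume $t\ge1$. By Theorem 1, $t\le N/2$.

The operator $\Delta=(N\cdot\mathrm{Id}-M)/2$ satisfies $\Delta\chi_S=|S|\chi_S$. If $P$ is a polynomial of degree at most $p-1$, the matrix of $P(\Delta)$ vanishes on pairs of points at distance at least $p$. On all other pairs, (3) gives $g(\mathbf x)g(\mathbf y)=|g(\mathbf x)||g(\mathbf y)|$. Hence

$$\langle g,P(\Delta)g\rangle=\langle|g|,P(\Delta)|g|\rangle. \tag{5}$$

Let $\mathrm{Ch}_{j}$ be the Chebyshev polynomial of the first kind of degree $j$, and choose

$$P(z)=1+\mathrm{Ch}_{p-1}\!\left(\frac{N+t-2z}{N-t}\right).$$

Then $P\ge0$ on $[0,N]$ and $P\le2$ on $[t,N]$. Since $\hat g(S)=0$ for $|S|<t$, the left side of (5) is at most $2\,\mathbb E g^2=2\mu$. The right side is at least the contribution of the empty set, which is $P(0)\mu^2$.

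Define $\lambda>0$ by $\tanh\lambda=\sqrt{t/N}$. Then $(N+t)/(N-t)=\cosh2\lambda$, and so

$$\frac2\mu\ge P(0)=1+\cosh\big(2(p-1)\lambda\big)\ge\tfrac12e^{p\lambda}.$$

Since $\lambda\ge\sqrt{t/N}$, this proves (4).

For the second assertion, $t\ge1$ implies $\Pr\{A_i\}=\Pr\{B_i\}=\mu/2$. The function $\phi=\mathrm{dist}(\cdot,A_i)$ changes by at most 1 when one coordinate changes. By the bounded differences inequality [13], each of the events $\phi\ge\mathbb E\phi+p/2$ and $\phi\le\mathbb E\phi-p/2$ has probability at most $e^{-p^2/(2N)}$. As $\phi=0$ on $A_i$ and $\phi\ge p$ on $B_i$, one of these events contains $A_i$ or $B_i$. Hence $t\geq 1$ forces $p^2\le2N\ln(2/\mu)<2k\ln(2/\mu)$. □

### 3.4 A balanced construction

Both constructions for the lower bound use the square wave $s(z)=(-1)^{\lfloor z\rfloor}$. It satisfies $s(z\pm1)=-s(z)$, and on each closed interval of length 1 it is non-decreasing or non-increasing. They also use a numbering of the cube by layers, as in the bandwidth problem [14]. Let

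$$R_\ell=\{(2j+1)2^{-\ell}:0\le j<2^\ell\}\subset(0,2).$$

This set contains no integer and is invariant under adding 1 modulo 2.

**Lemma 2.** *For each $\ell\ge1$ there is a bijection $r:\{-1,+1\}^\ell\to R_\ell$ such that changing one entry from $-1$ to $+1$ increases $r$, and does so by at most $4/\sqrt\ell$.*

*Proof.* List the points by their number of entries $+1$, breaking ties arbitrarily, and assign the values of $R_\ell$ in increasing order. Neighbors lie in consecutive layers, so their positions differ by at most $2\binom{\ell}{\lfloor\ell/2\rfloor}\le2^{\ell+1}/\sqrt\ell$. Consecutive values in $R_\ell$ differ by $2^{1-\ell}$. □

The value $r(\mathbf u)$ is called the *rank* of the block $\mathbf u$.

**Proposition 4.** *Let $2\le p\le k$ and $T=\lfloor(k-1)/(64p^2)\rfloor$. There is a balanced $p$-locally unate function of $k$ variables whose essential variables all have order at least $T$. One of them has influence at least $1/2$ and order at least $T+1\ge k/(64p^2)$.*

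*Proof.* If $T=0$, take a single variable. Otherwise, take a variable $x_0$ and disjoint blocks $\mathbf u_1,\dots,\mathbf u_T$ of length $\ell=64p^2$. Put

$$f=s\big(Z+x_0/4\big),\qquad Z=\sum_{b=1}^Tr(\mathbf u_b).$$

The argument of $s$ is non-decreasing in every variable. On a subcube of dimension at most $p$, it ranges over an interval of length at most $1/2+4p/\sqrt\ell=1$. Thus $f$ is $p$-locally unate.

Adding 1 modulo 2 to the rank of block $b$ is an involution of the cube that negates $f$ and changes no other variable. Hence every $U$ with $\hat f(U)\ne0$ meets every block. This proves that $f$ is balanced and gives the bounds on the orders.

Flipping $x_0$ changes $f$ exactly when the fractional part of $Z-1/4$ is at least $1/2$. The distribution of $Z$ modulo 1 is invariant under adding $1/2$, so this has probability $1/2$. □

**Corollary 1.** *Let $2\le p\le k$, and let $t$ be the largest number such that some balanced $p$-locally unate function of $k$ variables has all essential variables of order at least $t$. Then*

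$$\left\lfloor\frac{k-1}{64p^2}\right\rfloor\le t\le1+\frac{4k\ln^2(2p)}{p^2}.$$

*Proof.* The lower bound is Proposition 4. For the upper bound, it may be assumed that $t\ge k/p^2$. A balanced function attaining $t$ has $\mathrm{as}(f)\ge t$ by (2). So some variable has influence at least $1/p^2$, and (4) applies to it. □

### 3.5 An improved construction

It remains to gain the factor $\min\{d,p\}^2$. The idea is to let $x_0$ shift the square wave by an amount whose sign is shared among many groups of variables through a code, as in secret sharing [15]. An increasing term dominates the variation of this shift and keeps the function locally unate. To obtain exact cancellation, an operation is needed that changes the sign of the shift and preserves the increasing term.

Call a pair $(r,r')\in[0,2]^2$ *active* if one entry is below 1 and the other is above 1. To *swap* an active pair means to add 1 to its smaller entry and subtract 1 from its larger entry. This is an involution on the active pairs in $R_\ell^2$, and it preserves $r+r'$.

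**Lemma 3.** *For all $\ell,T\ge1$ there is a function $h:[0,2]^{2T}\to[-1,1]$ of $T$ pairs $(r_b,r_b')$ with the following properties.*

1. *It is 135-Lipschitz in each argument.*
2. *For arguments in $R_\ell$, swapping any active pair negates $h$.*
3. *If $h\ne0$, more than $T/64$ pairs are active.*
4. *For independent uniform arguments in $R_\ell$, $\Pr\{h=1\}\ge2^{-7}$.*

*Proof.* Let $\|r\|$ be the distance from $r$ to the nearest integer. Put $\alpha(r,r')=\min\{\|r\|,\|r'\|\}$ for active pairs and $\alpha=0$ otherwise. Then $0\le\alpha\le1/2$, and swaps preserve $\alpha$. Activity can change only where an entry equals 1, and there the minimum vanishes. Hence $\alpha$ is 1-Lipschitz in each argument.

Let $\bar\alpha$ be the average of $\alpha$ over the $T$ pairs, and write $[z]_a^b$ for $z$ truncated to the interval $[a,b]$. For a constant $\zeta$ chosen below, define

$$h=\big[128\bar\alpha-1\big]_0^1\cdot\Big[2\cos\Big(\pi\zeta+\pi\sum_br_b\Big)\Big]_{-1}^{1}.$$

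Property 1 holds since $128+2\pi<135$. A swap preserves $\bar\alpha$ and changes $\sum_br_b$ by $\pm1$, which gives property 2. If $h\ne0$, then $\bar\alpha>1/128$, which gives property 3.

For uniform $r\in R_\ell$, the integer part is a fair bit independent of the fractional part. Also $\Pr\{\|r\|\ge1/4\}\ge1/2$. Thus $\Pr\{\alpha\ge1/4\}\ge1/8$ and $\mathbb E\bar\alpha\ge1/32$. Since $\bar\alpha\le1/2$, it follows that $\Pr\{\bar\alpha\ge1/64\}\ge1/32$. On this event, the first factor of $h$ is 1. For every input, at least one $\zeta\in\{0,\frac12,1,\frac32\}$ makes the second factor 1. Hence one fixed choice of $\zeta$ gives property 4. □

**Proposition 5.** *Let $p\ge2$, $q\ge3$ and $T\ge1$ be integers, and let $\ell=\lceil(540p/q)^2\rceil$. There is a $p$-locally unate function of $1+40q\ell T$ variables with a variable of influence at least $2^{-141q}$ and order greater than $qT/32$.*

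*Proof.* **The code.** Put $L=20q$. Since $H(1/10)<0.47$ and $L+1\ge50$, Lemma 1 applies with $N=L+1$ and $a=b=2q$. Write the elements of the resulting group $C$ as $\mathbf c=(c_0,\mathbf c^*)$, where $\mathbf c^*=(c_1,\dots,c_L)$. For $\mathbf v\in\mathbb R^L$, define

$$\Psi(\mathbf v)=\sum_{\mathbf c\in C}c_0\,\max\{0,\ q-\|\mathbf v-\mathbf c^*\|_1\}.$$

The centers $\mathbf c^*$ of distinct terms differ in at least $2q$ coordinates, so their $\|\cdot\|_1$-distance is at least $4q$. Points at which different terms are non-zero are therefore more than $2q$ apart. Consequently:

- $|\Psi|\le q$ and $\Psi(1,\dots,1)=q$;
- $\Psi$ is 1-Lipschitz for $\|\cdot\|_1$;
- points at which $\Psi$ has opposite signs are more than $2q$ apart.

Since $C$ is a group, coordinatewise multiplication also gives

$$\Psi(\mathbf c^*\mathbf v)=c_0\Psi(\mathbf v)\qquad(\mathbf c\in C). \tag{6}$$

**The function.** The variables are $x_0$ and a vector $\mathbf y$ divided into $L$ groups. Each group consists of $T$ pairs of blocks of length $\ell$. Blocks are identified with their ranks, so that pairs of blocks can be active and can be swapped. Let $h_a$ be the function of Lemma 3 applied to group $a$, and put

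$$\mathbf h=(h_1,\dots,h_L),\qquad\psi(\mathbf y)=\Psi(\mathbf h),\qquad\Phi(\mathbf y)=135\sum_{\text{blocks }\mathbf u}r(\mathbf u).$$

For an offset $\xi\in[0,1)$ chosen below, define

$$f(x_0,\mathbf y)=s\!\left(\xi+\frac{\Phi(\mathbf y)+x_0\psi(\mathbf y)}{3q}\right). \tag{7}$$

**Local unateness.** Changing one entry of $\mathbf y$ from $-1$ to $+1$ increases one rank by some $\delta\le4/\sqrt\ell\le q/(135p)$. Then $\Phi$ increases by exactly $135\delta\le q/p$. The vector $\mathbf h$ moves by at most $135\delta$ in $\|\cdot\|_1$, so $\psi$ changes by at most $135\delta$. Hence the argument of $s$ in (7) is non-decreasing in every entry of $\mathbf y$.

Now consider a subcube of dimension at most $p$. Any two values of $\mathbf h$ on it are within distance $q$, so $\psi$ does not take both signs there. The argument of $s$ is therefore monotone in $x_0$ as well, in one fixed direction. Further, $\Phi$ varies by at most $q$ and $|\psi|\le q$, so the argument stays in an interval of length 1. As $s$ is monotone on that interval, the restriction of $f$ is unate.

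**Influence.** The groups are independent, so $\mathbf h=(1,\dots,1)$ with probability at least $2^{-140q}$. In that case $\psi=q$, and the arguments of $s$ for $x_0=\pm1$ differ by $2/3$. For uniform $\xi$, the two values of $s$ then differ with probability $2/3$. Hence some fixed $\xi$ gives

$$\mathrm I_0(f)\ge\tfrac23\,2^{-140q}\ge2^{-141q}.$$

**Order.** Let $g=D_0f$, and let $S$ be a set of at most $qT/32$ coordinates of $\mathbf y$. By (1), it suffices to show that $\hat g(S)=0$.

Call a pair of blocks *free* if it is active and contains no coordinate of $S$. Call two inputs equivalent if one arises from the other by swapping some free pairs. Within an equivalence class, the sets of active and free pairs are constant. So are $\Phi$, $\chi_S$ and every $|h_a|$.

Fix a class, and let $J$ be the set of groups that have $h_a\ne0$ and no free pair. By property 3 of Lemma 3, every group in $J$ contains more than $T/64$ coordinates of $S$. Thus $|J|<2q$. By Lemma 1, applied to the coordinates $\{0\}\cup J$, there is $\mathbf c\in C$ with $c_0=-1$ and $c_a=+1$ for all $a\in J$.

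In every group with $c_a=-1$ and $h_a\ne0$, swap the first free pair. Such a pair exists because $a\notin J$. This defines an involution of the class. It replaces $\mathbf h$ by $\mathbf c^*\mathbf h$, since groups with $h_a=0$ need no change. By (6), it negates $\psi$.

Since $\Phi$ is preserved, the involution exchanges $f(+1,\mathbf y)$ and $f(-1,\mathbf y)$, and so it negates $g$. It also preserves $\chi_S$. Therefore $g\chi_S$ sums to zero over every class, and $\hat g(S)=0$. □

*Proof of Theorem 3.* Let $\mu\ge2^{-d}$. Then $2\ln(2/\mu)\le4d\ln2<3d$, so (b) follows from Proposition 3.

In (a), take $\kappa\le1$, so that $1\le kd^2/p^2$. Since $\ln^2(4/\mu)\le(3d\ln2)^2<5d^2$, inequality (4) gives $\Lambda\le6kd^2/p^2$. Trivially, also $\Lambda\le k$.

For the lower bound, put $\nu=\min\{d,p\}$. It has to be shown that $\Lambda\ge\kappa k\nu^2/p^2$. If $\nu<423$, this follows from Proposition 4 for small enough $\kappa$.

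Otherwise, let $q=\lfloor\nu/141\rfloor$, so that $q\ge3$ and $\nu/282\le q\le p$. The block length in Proposition 5 then satisfies

$$\ell\le Kp^2/\nu^2\qquad\text{and}\qquad40q\ell\le Kp^2/\nu$$

for an absolute constant $K$. The assumptions $p^2\le\kappa kd$ and $d\le k$ give

$$p^2/\nu=\max\{p^2/d,\ p\}\le\sqrt\kappa\,k.$$

For small enough $\kappa$, it follows that $40q\ell\le k/2\le k-1$. Hence $T=\lfloor(k-1)/(40q\ell)\rfloor$ is positive and at least $k/(160q\ell)$.

Apply Proposition 5 and add inessential variables to reach $k$ variables. The resulting function has a variable of influence at least $2^{-141q}\ge2^{-d}$ and of order greater than

$$\frac{qT}{32}\ge\frac{k}{5120\,\ell}\ge\frac{k\nu^2}{5120\,Kp^2}.$$

Taking $\kappa\le1/(5120K)$ completes the proof. □

### 3.6 Consequences for detection algorithms

By [5, Theorem 2], $\tau$-NOISY-FOURIER finds all essential variables of a $\tau$-low function with probability at least $1-\delta$ from

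$$m\ge2^{2k+1}(1-2\epsilon)^{-2\tau-2}\ln(2n^\tau/\delta)$$

samples. Under condition (S), Theorem 1 allows $\tau=\lceil k/2\rceil$ in place of $\lceil2k/3\rceil$. This reduces both the running time and the sample bound.

The examples in which *all* variables have high order also limit other algorithms. A *statistical query* of tolerance $\eta$ [16] asks for $\mathbb E\,\varphi(\mathbf X',Y')$, where $|\varphi|\le1$, and receives an arbitrary answer within $\eta$ of this value. The next bound is the standard orthogonality argument of Blum et al. [17].

**Proposition 6.** *Suppose that $\hat f(U)=0$ for $1\le|U|<t$, and that $n\ge3k$. Consider an adaptive, possibly randomized algorithm that makes at most $Q$ statistical queries of tolerance $\eta$. Suppose it finds a controlling node with probability at least $2/3$ for every placement of the variables of $f$ and all valid answers. Then*
$$Q\ge\tfrac13\eta^2(n/k)^t.$$

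*Proof.* Place the variables by a uniform injection $\pi$ into the $n$ nodes. Write a query as $\varphi_0(\mathbf x)+y\varphi_1(\mathbf x)$, where $|\varphi_1|\le1$. The default answer

$$\mathbb E\varphi_0+(1-2\epsilon)\hat f(\emptyset)\,\mathbb E\varphi_1$$

does not depend on $\pi$. It differs from the true value by

$$e(\pi)=\sum_{|U|\ge t}(1-2\epsilon)^{|U|+1}\hat f(U)\,\hat\varphi_1(\pi U).$$

The Cauchy–Schwarz inequality and Parseval's theorem give

$$\mathbb E_\pi\,e(\pi)^2\le\sum_{j=t}^k\frac{\binom kj}{\binom nj}\sum_{|W|=j}\hat\varphi_1(W)^2\le(k/n)^t .$$

Let the default answer be returned whenever it is valid. Fix the random choices of the algorithm, and consider its run on default answers. Its queries and its output are independent of $\pi$. The probability that one of these answers is invalid is at most $Q\eta^{-2}(k/n)^t$. The probability that the output is a controlling node is at most $k/n\le1/3$. The sum of these two bounds must be at least $2/3$. □

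Fix an even $k\ge4$, the noise rate, and a sufficiently small constant tolerance. Theorem 1 and Proposition 6 show that detection under condition (S) takes $\Theta(n^{k/2})$ statistical queries. Thus the spectral algorithm with $\tau=k/2$ has the optimal exponent in this model. In the same way, Theorem 2(b) and Proposition 4 give lower bounds on the exponent for general and for balanced $p$-locally unate functions.

## 4 Conclusion

The two classes of regulatory functions in [5] are the ends of the hierarchy of locally unate functions. For the larger class, the exponent $\lceil2k/3\rceil$ can be lowered to $\lceil k/2\rceil$, and no smaller coefficient size suffices. Replacing unateness by local unateness keeps the exponent at most 2 when $p\ge k/2$, but makes it linear in $k$ when $p/k$ is bounded below and away from $1/2$. If only influential regulators are sought, Theorem 3 gives the required coefficient size up to absolute constants, outside a constant-factor window around $p=\sqrt{kd}$.

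Some limitations remain. The constants in the constructions are large, so Theorem 3(a) is of asymptotic interest, whereas Theorem 1 is exact for every $k\ge3$. Theorem 3 concerns the order of a single variable. A recursive algorithm such as KJUNTA [5] may find that variable faster after identifying the others. For hiding all variables of a balanced function, Corollary 1 leaves a gap of order $\log^2p$. Finally, Proposition 6 applies only to statistical query algorithms, and all results assume uniformly distributed network states.
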